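# Drop, Sample or Anchor: The Minimax Cost of Convex Learning with Heterogeneous Gradient Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cost-aware learning seeks the cheapest way to minimize a sum of $n$ convex functions when each has its own cost per gradient. The known lower bound requires equal Lipschitz constants and a very large $n$, so the optimal cost has remained open. This paper determines it. For $G_i$-Lipschitz components with costs $c_i$ on a domain of radius $R$, the minimax error under budget $B$ is $\Theta(R\sum_iG_i\min\{1,\sqrt{c_i/B}\})$ for all parameter values. Under a hard budget, the leading constant tends to one as $\max_ic_i/B\to0$. We settle the strongly convex case as well. We then let each component have its own noise level and its own modulus of gradient continuity. An algorithm that gives every component its own batch size and refresh frequency matches a lower bound for all randomized algorithms, up to universal constants in cost and accuracy and $O(\log\log n)$ start-up queries per refreshed component. It can be polynomially cheaper than the guarantee of cost-aware SGD.

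**Index Terms:** Cost-Aware Learning, Finite-Sum Optimization, Batch Size, Oracle Complexity

## 1 Introduction

Training objectives are often sums of terms whose gradients differ widely in cost. Long sequences take more computation than short ones, and some devices in a federated system are more expensive to use than others. Mohri, Globerson, Kaplan, Koren and Mansour [2] formalize this as *cost-aware learning*. They show that SGD with sampling probabilities proportional to $G_i/\sqrt{c_i}$ reaches error $\varepsilon$ at cost of order $(R\sum_iG_i\sqrt{c_i}/\varepsilon)^2$, and they ask whether a cheaper strategy exists.

Their lower bound answers this question when all $G_i$ equal $G/n$ and $n\ge (GR/\varepsilon)^2$. The first restriction removes the heterogeneity that importance sampling exploits. The second fails for every fixed problem once $\varepsilon$ is small. The bound also says nothing about strong convexity, smoothness or oracle noise.

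Our starting point is the batch size assignment in DYNAMITE, due to Liu et al. [1]. They bound the training error by an expression containing $\sum_iM_iD_i^2/s_i$, where client $i$ has gradient variance $M_i$, data size $D_i$ and batch size $s_i$. They minimize it by the Cauchy–Schwarz inequality, cap the clients that would miss a deadline, and choose the aggregation frequency jointly with the batch sizes. We ask: *is such a capped allocation optimal among all algorithms, rather than only for one error bound?*

We show that it is, once the cap is determined by smoothness and each component has its own frequency. The same allocation then describes both the best algorithm and the hardest instance. Our **technical contributions** are as follows.

1. *An error bound for individual batch sizes and refresh frequencies (Section 4).* One loop treats some components by importance sampling and others by accelerated variance reduction, each on its own schedule.

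2. *The minimax error for Lipschitz components (Section 5.1).* We prove matching bounds for all $n$, $G_i$, $c_i$ and $B$, in the convex and strongly convex cases. For convex problems under a large hard budget, cost-aware SGD is optimal including its constant.

3. *The minimax cost for arbitrary smoothness and noise (Sections 5.2 and 6).* Each component pays the least of three explicit prices. Up to the factors stated above, a budget suffices exactly when these prices sum to at most one.

## 2 Related Work

**Sampling under heterogeneous costs** goes back to Neyman allocation [3] and appears in optimization in [1], [2], [4]. The closest work is [2], which also proposes discarding expensive components. Its lower bound applies to subsets of components with sufficiently uniform costs. Within its range of $n$ and $G_i$, applying it to costs truncated at $B$ already gives the right order. Its instances are one-dimensional, so they cannot cover small $n$, where bisection is much cheaper than SGD. Chen, Wei and Luo [5] give bounds for heterogeneous noise in nonconvex decentralized optimization.

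**Separating the oracle complexities of different terms** is the purpose of gradient sliding [6] and its extensions [7], [8], which are designed for a small number of terms or groups. For smooth strongly convex sums, Jin, Sidford and Tian [9] use $\tilde O(n+\sum_i\sqrt{L_i/\mu})$ gradients. For convex sums with a common smoothness constant, Song, Jiang and Ma [10] reduce the start-up term to $n\log\log n$. Rodomanov, Jiang and Stich [11] extend this to a common Hölder condition. We allow all parameters to vary across components and lose no logarithm on the main term.

**The tools in our proofs** have established origins. The algorithm uses stored gradients as in SAGA [12], coupling to a snapshot as in [13], [14], and the doubly exponential start-up of [10]. It obtains acceleration from optimistic online learning [15], following [16], [17]. The lower bounds use max-type chains [18], their smoothing [19], and random rotations and orthogonal components [20]. Our additions are the separate schedules coupled through one running average, a chain that advances in proportion to the money spent, and the capped choice of chain lengths.

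## 3 Preliminaries and Problem Formulation

### 3.1 Cost-aware learning

We minimize $F=\sum_{i=1}^nf_i$ over a known closed convex set $\mathcal X\subset\mathbb R^d$. The set contains $0$ and lies in the Euclidean ball of radius $R$ about $0$. Each $f_i:\mathbb R^d\to\mathbb R$ is convex, and averaging weights are absorbed into $f_i$. We write $F^*=F(x^*)$ for the minimum and $\Pi$ for projection onto $\mathcal X$.

A query to component $i$ at $x\in\mathcal X$ costs $c_i>0$. It returns a vector whose mean, given the past, is a subgradient $\nabla f_i(x)$. A noiseless oracle also returns $f_i(x)$.

### 3.2 Individual batch sizes and refresh frequencies

We partition the components into a *dropped* set $\mathcal D$, a *sampled* set $\mathcal S$ and an *anchored* set $\mathcal A$. Each $i\notin\mathcal D$ has a batch size $s_i$, which is an expected number of samples and may be fractional.

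Each such component also divides the steps $1,\dots,N$ into its own epochs $(b,b']$. A sampled component has the single epoch $(0,N]$. For $t$ in the epoch $(b,b']$ of component $i$, set

$$p_{i,t}=\frac{s_i}{N}\quad(i\in\mathcal S),\qquad p_{i,t}=\frac{s_i}{N}+\frac1{b'-b}\quad(i\in\mathcal A).$$

Write $\bar x_b=\frac1b\sum_{t\le b}x_t$ and $\bar x_0=0$.

> **Algorithm 1: Drop, Sample or Anchor.** Initialize $v_0=0$ and $h_i=0$ for all $i$. For $t=1,\dots,N$:
>
> 1. For each $i\in\mathcal A$ whose epoch begins at step $t$, query $i$ at $\bar x_{t-1}$ and store the answer in $h_i$.
> 2. Set $m_t=\sum_ih_i$ and $x_t=\Pi(v_{t-1}-\eta m_t/N)$.
> 3. Independently draw at most one index, choosing $i\notin\mathcal D$ with probability $p_{i,t}$.
> 4. If $i$ is drawn and its epoch is $(b,b']$, query it at $y_{i,t}=(b\bar x_b+(b'-b)x_t)/b'$. With answer $\hat g$, set $g_t=m_t+(\hat g-h_i)/p_{i,t}$. If no index is drawn, set $g_t=m_t$.
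> 5. Set $v_t=\Pi(v_{t-1}-\eta g_t/N)$.
>
> Output $\bar x_N$.

### 3.3 Minimax error and minimax cost

Fix $n$, $R$, the costs, and the parameters of Assumptions 1–3 below. Algorithms know these quantities and may be adaptive and randomized. They output a point $\hat x\in\mathcal X$ and pay only for queries. Instances may have any dimension.

- $\mathrm{Err}(B)$ is the infimum of the worst-case error $\mathbb E[F(\hat x)]-F^*$ over algorithms whose expected cost is at most $B$ on every instance.
- $\mathrm{Err}_{\rm hard}(B)$ is defined in the same way, with cost at most $B$ almost surely.
- $\mathrm{Cost}(\varepsilon)$ is the infimum of the worst-case expected cost over algorithms whose worst-case error is at most $\varepsilon$.

## 4 Training Error Bound Analysis

**Assumption 1** (Bounded gradients). $\|\nabla f_i(x)\|\le G_i$ on $\mathcal X$, where $G_i\in(0,\infty]$.

**Assumption 2** (Gradient continuity). Any subgradients $g,g'$ of $f_i$ at $x,x'\in\mathbb R^d$ satisfy $\|g-g'\|\le\omega_i(\|x-x'\|)$. Here $\omega_i$ is nonnegative, nondecreasing and concave. If $G_i<\infty$, we also allow $\omega_i\equiv\infty$.

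**Assumption 3** (Bounded noise). Given the past, an answer $\hat g$ satisfies $\mathbb E\|\hat g-\nabla f_i(x)\|^2\le\sigma_i^2$.

Smoothness corresponds to $\omega_i(r)=L_ir$, and Hölder smoothness to $\omega_i(r)=H_ir^\nu$.

Let $\Lambda$ be the least positive integer with $2^{2^\Lambda}\ge n$. Thus $\Lambda=O(\log\log n)$, and $\Lambda\le6$ for $n\le2^{64}$. Given a power of two $K_i$, an anchored component uses the epoch endpoints

$$\frac{Nu}{K_i^2},\qquad u\in\{0\}\cup\{2^{-2^j}:0\le j<\Lambda\}\cup\{k^2:1\le k\le K_i\}.\tag{1}$$

We take $N$ to be a power of two, large enough that all endpoints are integers and $\sum_ip_{i,t}\le1$.

**Theorem 1** (Error bound with heterogeneous batch sizes and frequencies). *Let $\eta>0$. Suppose each $i\in\mathcal A$ satisfies $\omega_i(r)\le J_i+L_ir$ for all $r$, and $K_i^2\ge27\eta L_i$. Put $V_i=G_i+\sigma_i$ on $\mathcal S$ and $V_i=2(J_i+\sigma_i)$ on $\mathcal A$. Then, with $0/0=0$,*

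$$\mathbb E[F(\bar x_N)]-F^*\le\frac{R^2}{2\eta}\Big(1+\frac{|\mathcal A|}{243n}\Big)+\frac\eta2\sum_{i\notin\mathcal D}\frac{V_i^2}{s_i}+2R\sum_{i\in\mathcal D}G_i.\tag{2}$$

*The expected number of queries is $s_i$ for $i\in\mathcal S$ and $s_i+2(\Lambda+K_i)$ for $i\in\mathcal A$.*

The proof is in Appendix A.

The middle term of (2) has the form optimized in [1]. Anchoring removes $G_i$ from it and leaves only the noise and the nonsmooth part $J_i$. In particular, a noiseless $L_i$-smooth component adds no variance. With $\eta=R^2/\varepsilon$, it needs $O(\Lambda+R\sqrt{L_i/\varepsilon})$ queries, whatever the other components are.

**Remark 1.** All indices can be drawn before any query is made. Redrawing the whole sequence until it fits a hard budget is therefore free. Since the error is nonnegative, this divides the bound (2) by at worst the acceptance probability.

## 5 Optimal Allocations and Matching Lower Bounds

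### 5.1 Case 1: Lipschitz components

This is the setting of [2], where $G_i<\infty$, $\omega_i\equiv\infty$ and $\sigma_i=0$. Define

$$\Psi(B)=\sum_{i=1}^nG_i\min\Big\{1,\sqrt{c_i/B}\Big\}.$$

**Theorem 2** (Minimax error for Lipschitz components). *For all $n$, $G_i$, $c_i$ and $B>0$:*

*(a) $\ \frac13R\Psi(B)\le\mathrm{Err}(B)\le2R\Psi(B)$.*

*(b) If $\gamma=\max_ic_i/B<1$, then*

$$(1+\gamma)^{-1/2}\le\frac{\mathrm{Err}_{\rm hard}(B)}{R\sum_iG_i\sqrt{c_i/B}}\le(1-\gamma^{1/3})^{-3/2}.$$

*(c) If the bound on the radius is replaced by $\mu$-strong convexity of $F$ on $\mathcal X$, then*

$$\frac{\Psi(B)^2}{48\mu}\le\mathrm{Err}(B)\le\frac{4\Psi(B)^2}{\mu}.$$

The proof is in Appendix C.

**Intuition of Theorem 2.** All components share one sequence of hidden directions. Component $i$ is a maximum over windows of this sequence, with window length proportional to $c_i$. A query uncovers at most one new window, so every component sells progress at the same rate. Normalizing a window to unit length produces the factor $\sqrt{c_i}$.

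### 5.2 Case 2: Heterogeneous smoothness and noise

Fix $B,\varepsilon>0$. Put $\theta_i=\sqrt{c_i/B}$ and define the cap

$$\tau_i=\min\{T\in\{1,2,\dots\}:R\,\omega_i(R\theta_i/T)\le\varepsilon\theta_iT\},\tag{3}$$

with $\min\emptyset=\infty$. For an $L_i$-smooth component, $\tau_i=\max\{1,\lceil R\sqrt{L_i/\varepsilon}\rceil\}$. The price of component $i$ is

$$\pi_i=\min\Big\{\underbrace{\frac{RG_i}{\varepsilon}}_{\text{drop}},\ \underbrace{\frac{\theta_iR(G_i+\sigma_i)}{\varepsilon}}_{\text{sample}},\ \underbrace{\frac{\theta_iR\sigma_i}{\varepsilon}+\theta_i^2\tau_i}_{\text{anchor}}\Big\}.\tag{4}$$

Let $\Phi(B,\varepsilon)=\sum_i\pi_i$ and $B^\circ(\varepsilon)=\inf\{B>0:\Phi(B,\varepsilon)\le1\}$.

**Theorem 3** (Minimax cost for general components).

*(a) If $\Phi(B,\varepsilon)\le1$, assign each component its cheapest option in (4). With explicit parameters, Algorithm 1 then has error at most $3\varepsilon$ and expected cost at most $23B+2\Lambda\sum_{i\in\mathcal A}c_i\le(23+2\Lambda)B$.*

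*(b) If $\Phi(B,\varepsilon)\ge100$, every algorithm with expected cost at most $B$ has error greater than $\varepsilon$ on some instance.*

*Consequently,*

$$\tfrac1{100}B^\circ(100\varepsilon)\le\mathrm{Cost}(\varepsilon)\le(23+2\Lambda)\,B^\circ(\varepsilon/3).\tag{5}$$

The proof is in Appendix D.

**Implication I.** Apart from start-up, a retained noiseless component receives on the order of

$$\min\Big\{\frac{R\sqrt B}{\varepsilon}\cdot\frac{G_i}{\sqrt{c_i}},\ \tau_i\Big\}$$

queries. This is a capped Cauchy–Schwarz allocation, as in [1]. The hard instance hides the same number of directions in that component, up to a constant. Components whose allocation is below one share a direction.

**Implication II.** Under a common Hölder exponent, the optimal cost has a closed form.

**Corollary 1** (Hölder components). *Let $G_i=\infty$, $\sigma_i=0$ and $\omega_i(r)=H_ir^\nu$, with $\nu\in[0,1]$. Put*

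$$q=\frac{1+3\nu}{2+2\nu},\qquad\mathcal H=\Big(\sum_ic_i^{\,q}\,(H_iR^{1+\nu}/\varepsilon)^{1/(1+\nu)}\Big)^{1/q}.$$

*Then $\mathrm{Cost}(\varepsilon)$ is $\Omega(\mathcal H+\sum_ic_i)$ and $O(\mathcal H+\Lambda\sum_ic_i)$, with universal constants.*

For $\nu=1$, this gives $\mathcal H=R\sum_ic_i\sqrt{H_i/\varepsilon}$. For unit costs and $H_i=H/n$, it gives $\mathcal H=(n^\nu HR^{1+\nu}/\varepsilon)^{2/(1+3\nu)}$, so the main term in [11] is optimal.

**Implication III.** Because Theorem 3 holds for every cost vector, it also handles several simultaneous budgets. One example is a total cost together with per-device deadlines, as in [1], imposed in expectation.

**Corollary 2** (Several budgets). *Let $\mathcal P\subset\mathbb R_+^n$ be compact, convex and downward closed, with nonempty interior. Suppose some algorithm has error at most $\varepsilon$ and its vector of expected query counts lies in $\mathcal P$ on every instance. Then a random choice among configurations of Algorithm 1 has error at most $300\varepsilon$ and expected counts in $200(23+2\Lambda)\mathcal P$.*

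Both corollaries are proved in Appendix E.

## 6 Comparison with Earlier Guarantees

We compare the bounds analytically on a noiseless example with $R=1$. There are $\varepsilon^{-1/2}$ smooth components, each with $G_i=L_i=\varepsilon^{1/2}$ and cost $\varepsilon^{-5/4}$. There is also one nonsmooth component with Lipschitz constant and cost equal to one.

| Method | Cost guaranteed for error $O(\varepsilon)$ |
|---|---|
| Cost-aware SGD [2] | $O(\varepsilon^{-13/4})$ |
| Gradient sliding [6], with the smooth components as one term | $O(\varepsilon^{-9/4})$ |
| Algorithm 1 | $O(\varepsilon^{-2})$ |

For the first row, $\sum_iG_i\sqrt{c_i}=1+\varepsilon^{-5/8}$. Discarding does not help, because every $G_i\gg\varepsilon$. The second row uses $\varepsilon^{-1/2}$ full smooth gradients, each costing $\varepsilon^{-7/4}$.

For the third row, take $B=4\varepsilon^{-2}$. Sampling the nonsmooth component has price $1/2$, and anchoring the others has total price at most $1/2$. The start-up cost $2\Lambda\varepsilon^{-7/4}$ is negligible. Theorem 2, applied to the nonsmooth component alone, shows that this row is optimal.

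## 7 Conclusion

We determined the minimax error of cost-aware learning for convex and strongly convex Lipschitz sums, and extended the convex result to arbitrary smoothness and noise. A capped allocation of batch sizes governs both the algorithm and the lower bound. We have not determined how the $\log\log n$ start-up term should enter an exact formula. Our lower bounds use high dimension, and our algorithm assumes that the parameters are known.

## Appendix A: Proof of Theorem 1

**Step 1: Regret.** Put $\alpha=\eta/N$. The optimality conditions of the two projections, and Young's inequality, give

$$\begin{aligned}
2\alpha\langle g_t,v_t-x^*\rangle&\le\|v_{t-1}-x^*\|^2-\|v_t-x^*\|^2-\|v_t-v_{t-1}\|^2,\\
2\alpha\langle m_t,x_t-v_t\rangle&\le\|v_t-v_{t-1}\|^2-\|x_t-v_t\|^2,\\
2\alpha\langle g_t-m_t,x_t-v_t\rangle&\le\alpha^2\|g_t-m_t\|^2+\|x_t-v_t\|^2.
\end{aligned}$$

Adding these and summing over $t$ yields

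$$\sum_t\langle g_t,x_t-x^*\rangle\le\frac{NR^2}{2\eta}+\frac\eta{2N}\sum_t\|g_t-m_t\|^2.\tag{6}$$

**Step 2: One component.** Fix $i\notin\mathcal D$ and an epoch $(b,b']$ of length $\ell$, and put $z=\bar x_b$. The point $y=y_{i,t}$ is defined whether or not $i$ is drawn. Let

$$\Delta_{i,t}=f_i(z)-f_i(y)-\langle\nabla f_i(y),z-y\rangle\ge0.$$

Convexity and the identity $b'y=bz+\ell x_t$ give

$$b\,[f_i(y)-f_i(z)]+\ell\,[f_i(y)-f_i(x^*)]\le\ell\langle\nabla f_i(y),x_t-x^*\rangle-b\Delta_{i,t}.$$

The average of $y_{i,t}$ over the epoch is exactly $\bar x_{b'}$. Averaging the inequality and applying Jensen's inequality therefore gives

$$b'[f_i(\bar x_{b'})-f_i(x^*)]-b\,[f_i(\bar x_b)-f_i(x^*)]\le\sum_{t\in(b,b']}\Big(\langle\nabla f_i(y_{i,t}),x_t-x^*\rangle-\frac b\ell\Delta_{i,t}\Big).$$

The left side telescopes to $N[f_i(\bar x_N)-f_i(x^*)]$, whatever the schedule of $i$.

Condition on the history just before the draw at step $t$. Then $x_t$ is fixed and $g_t$ has mean $\sum_{i\notin\mathcal D}\nabla f_i(y_{i,t})$. Moreover,

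$$\mathbb E\|g_t-m_t\|^2\le\sum_{i\notin\mathcal D}\frac{e_{i,t}}{p_{i,t}},\qquad e_{i,t}=\sigma_i^2+\mathbb E\|\nabla f_i(y_{i,t})-h_i\|^2.$$

Combining with (6), we obtain

$$N\sum_{i\notin\mathcal D}\mathbb E[f_i(\bar x_N)-f_i(x^*)]\le\frac{NR^2}{2\eta}+\sum_{i\notin\mathcal D}\sum_t\Big(\frac{\eta\,e_{i,t}}{2Np_{i,t}}-\frac b\ell\,\mathbb E\Delta_{i,t}\Big),\tag{7}$$

where $b$ and $\ell$ refer to the epoch of $i$ containing $t$.

**Step 3: Variance.** For $i\in\mathcal S$ we have $e_{i,t}\le V_i^2$, so each summand in (7) is at most $\eta V_i^2/(2s_i)$.

Now let $i\in\mathcal A$ and put $\chi=\|\nabla f_i(z)-\nabla f_i(y)\|$. The function $\varphi=f_i-\langle\nabla f_i(y),\cdot\rangle$ is minimized at $y$, and $\varphi(z)-\varphi(y)=\Delta_{i,t}$. Move a distance $r$ from $z$ in the direction of $\nabla f_i(y)-\nabla f_i(z)$. By Assumption 2, this lowers $\varphi$ by at least $r(\chi-J_i)-L_ir^2/2$. That quantity is thus at most $\Delta_{i,t}$ for every $r\ge0$, which gives

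$$\chi\le J_i+\sqrt{2L_i\Delta_{i,t}}.$$

Also $\mathbb E\|h_i-\nabla f_i(z)\|^2\le\sigma_i^2$. The triangle and Cauchy–Schwarz inequalities now give

$$e_{i,t}\le\sigma_i^2+3(\sigma_i^2+J_i^2+2L_i\mathbb E\Delta_{i,t})\le V_i^2+6L_i\mathbb E\Delta_{i,t}.$$

Since $1/p_{i,t}\le\min\{N/s_i,\ell\}$, the summand in (7) is at most

$$\frac{\eta V_i^2}{2s_i}+\Big(\frac{3\eta L_i\ell}{N}-\frac b\ell\Big)\mathbb E\Delta_{i,t}.$$

Consecutive positive values $u<u'$ in (1) satisfy $(u'-u)^2\le9u$. Hence every epoch after the first has $\ell^2\le9bN/K_i^2$, and the bracket is nonpositive.

In the first epoch $z=0$, so $\chi\le J_i+L_iR$ and $e_{i,t}\le V_i^2+3L_i^2R^2$. This epoch has $(\ell/N)^2\le1/(nK_i^4)$. Beyond the terms $\eta V_i^2/(2s_i)$, it therefore contributes at most

$$\frac{3\eta L_i^2R^2\ell^2}{2N}\le\frac{NR^2}{486\,n\eta}.$$

Divide (7) by $N$ and use $f_i(\bar x_N)-f_i(x^*)\le2RG_i$ on $\mathcal D$. This proves (2).

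An anchored component has $\Lambda+K_i$ epochs. Each adds one refresh and one expected sample to its batch size $s_i$, which gives the query counts. ∎

## Appendix B: A Lemma on Hidden Directions

We give the random rotation argument, as used in [20], in the form needed below. For $E\subseteq[M]=\{1,\dots,M\}$, let $P_E$ set the coordinates outside $E$ to zero. For $\zeta>0$, put

$$O_E=\{y\in\mathbb R^M:|y_j|<\zeta\text{ for all }j\notin E\}.$$

**Lemma 1.** *Let $\phi_1,\dots,\phi_n:\mathbb R^M\to\mathbb R$ be convex, and let $\mathcal E$ be a family of subsets of $[M]$ containing $\emptyset$. Suppose that for each $E\in\mathcal E$ and each $i$ there is $E^{+i}\in\mathcal E$ containing $E$ such that*

$$\phi_i(y)=\phi_i(P_{E^{+i}}y)\qquad\text{for all }y\in O_E.\tag{8}$$

*Let $U$ be a uniformly random $d\times M$ matrix with orthonormal columns. Consider $f_i(x)=\phi_i(U^\top x)$ on the ball of radius $R$, with an oracle that returns the value and the minimum-norm subgradient. Run an algorithm whose expected cost is at most $B$ on all such instances. Start from $E=\emptyset$, and replace $E$ by $E^{+i}$ at each query to $i$.*

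*Then, for every $\rho>0$ and all sufficiently large $d$, the output satisfies $U^\top\hat x\in O_E$ for the final $E$ with probability at least $1-\rho$.*

*Proof.* By Markov's inequality, the algorithm makes more than $k_0=\lceil2B/(\rho\min_ic_i)\rceil$ queries with probability at most $\rho/2$.

Consider a simulated run with the same random seed, stopped after $k_0$ queries, in which a query to $i$ is answered using $x\mapsto\phi_i(P_{E^{+i}}U^\top x)$. Each simulated action is a function of the seed and of the columns indexed by the current $E$. In particular, these determine which columns are exposed next.

By induction, conditionally on the seed and the exposed columns, the other columns form a uniformly random orthonormal family in the orthogonal complement of the exposed ones. Hence the next query or output $x$ satisfies $\mathbb E\langle U_j,x\rangle^2\le R^2/(d-M)$ for each $j\notin E$.

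Some simulated query or output therefore violates $U^\top x\in O_E$ with probability at most $(k_0+1)MR^2/(\zeta^2(d-M))$. This is below $\rho/2$ for large $d$. If there is no violation, then (8) and the openness of $O_E$ show that the real and simulated functions agree near every query. The two runs then coincide up to the stopping point. ∎

## Appendix C: Proof of Theorem 2

### C.1 Upper bounds

Let $\mathcal A=\emptyset$ and $\mathcal S=\{i:c_i\le B\}$, and drop the other components. Split $\Psi(B)=\Psi_{\mathcal S}+\Psi_{\mathcal D}$ accordingly. The allocation $s_i=G_i\sqrt{B/c_i}/\Psi_{\mathcal S}$ satisfies

$$\sum_{i\in\mathcal S}c_is_i=B,\qquad\sum_{i\in\mathcal S}G_i^2/s_i=\Psi_{\mathcal S}^2.$$

*(a)* Theorem 1 with $\eta=R/\Psi_{\mathcal S}$ gives error at most $R\Psi_{\mathcal S}+2R\Psi_{\mathcal D}$. If $\mathcal S$ is empty, output $0$.

*(b)* Here $\mathcal D=\emptyset$. Multiply all $s_i$ by $1-\gamma^{1/3}$ and retune $\eta$. The error is then at most $R\Psi(B)(1-\gamma^{1/3})^{-1/2}$. The cost has mean $(1-\gamma^{1/3})B$ and variance at most $\sum_ic_i^2s_i\le\gamma B^2$. By Chebyshev's inequality, it exceeds $B$ with probability at most $\gamma^{1/3}$. Now apply Remark 1.

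*(c)* Use the estimator $g_t$ from (a), with $x_1=0$ and the update $x_{t+1}=\Pi\big(x_t-\frac{4}{\mu(t+1)}g_t\big)$. Put $r_t=\|x_t-x^*\|$. Strong convexity gives

$$F(x_t)-F^*\le\sum_{i\in\mathcal S}\langle\nabla f_i(x_t),x_t-x^*\rangle+\Psi_{\mathcal D}r_t-\frac\mu2r_t^2.$$

We have $\Psi_{\mathcal D}r_t\le\Psi_{\mathcal D}^2/\mu+\mu r_t^2/4$ and $\mathbb E\|g_t\|^2\le N\Psi_{\mathcal S}^2$. Since the projection is nonexpansive,

$$\mathbb E[F(x_t)]-F^*\le\frac\mu8\,\mathbb E\big[(t-1)r_t^2-(t+1)r_{t+1}^2\big]+\frac{2N\Psi_{\mathcal S}^2}{\mu(t+1)}+\frac{\Psi_{\mathcal D}^2}{\mu}.$$

Multiply by $t$ and sum, so that the first term telescopes. The average of the $x_t$ with weights proportional to $t$ then has error at most $(4\Psi_{\mathcal S}^2+\Psi_{\mathcal D}^2)/\mu\le4\Psi(B)^2/\mu$.

### C.2 Lower bounds

Fix a spending threshold $Z>0$, a truncation level $h>0$, and small $\xi,\delta>0$. Set

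$$k_i=\lfloor\min\{c_i,h\}/\xi\rfloor\ge1,\qquad M=\lfloor Z/\xi\rfloor+\lfloor h/\xi\rfloor,\qquad\zeta=\frac{\delta}{2\sqrt M},$$

$$\phi_i(y)=G_i\max_{0\le s\le M-k_i}\Big\{\frac1{\sqrt{k_i}}\sum_{j=s+1}^{s+k_i}y_j-\delta s\Big\}.$$

Each $\phi_i$ is convex and $G_i$-Lipschitz.

For $E=[k]$, let $E^{+i}=[\min\{k+k_i,M\}]$. Condition (8) is trivial if $k+k_i\ge M$. Otherwise, on $O_E$ every normalized window sum with $s\ge k$ has absolute value below $\delta/2$. The term $s=k$ then exceeds all later terms, and the terms $s\le k$ use only coordinates in $E^{+i}$. So (8) holds.

Suppose the algorithm spends at most $Z$ and the conclusion of Lemma 1 holds. The final set $E=[k]$ has $k\le\lfloor Z/\xi\rfloor\le M-k_i$. Thus the last window of every component lies outside $E$, and

$$\phi_i(U^\top\hat x)\ge-G_i\delta M\qquad\text{for all }i.\tag{9}$$

On the other hand, for $r\ge0$,

$$\sum_i\phi_i(-r\mathbf 1/\sqrt M)=-r\,\Gamma,\qquad\Gamma=\sum_iG_i\sqrt{k_i/M}.\tag{10}$$

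Let $\delta,\rho\to0$ and then $\xi\to0$. The right side of (9) tends to zero, and

$$\Gamma\to\sum_iG_i\sqrt{\frac{\min\{c_i,h\}}{Z+h}}.$$

The optimality gap is always nonnegative, and a lower bound on its average over $U$ holds for some fixed $U$. It remains to choose the parameters.

*(a)* Take $r=R$, $Z=3B$ and $h=B$. The algorithm spends at most $Z$ with probability at least $2/3$, and $\Gamma\to\Psi(B)/2$. This gives $R\Psi(B)/3$.

*(b)* Take $r=R$, $Z=B$ and $h=\max_ic_i$. The algorithm always spends at most $Z$, and $\Gamma\to\Psi(B)/\sqrt{1+\gamma}$.

*(c)* Let $G=\sum_iG_i$. On the ball of radius $G/(2\mu)$, use

$$f_i(x)=\tfrac12\phi_i(U^\top x)+\frac{\mu G_i}{2G}\|x\|^2.$$

These functions satisfy Assumption 1, and their sum is $\mu$-strongly convex. The quadratic term is known, so their oracle can be simulated from that of $\phi_i(U^\top x)$ and Lemma 1 applies.

Taking $r=\Gamma/(2\mu)\le G/(2\mu)$ in (10) gives $F^*\le-\Gamma^2/(8\mu)$, while (9) gives $F(\hat x)\ge-G\delta M/2$. With $Z=3B$ and $h=B$, the limiting bound is $\frac23\cdot\frac{\Psi(B)^2}{32\mu}$. ∎

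## Appendix D: Proof of Theorem 3

We use the following consequence of concavity, monotonicity and nonnegativity. For $r_0>0$,

$$\omega_i(r_0)\min\{1,r/r_0\}\le\omega_i(r)\le\omega_i(r_0)(1+r/r_0).\tag{11}$$

### D.1 Upper bound

Take $\eta=R^2/\varepsilon$. For $i\in\mathcal A$, definition (3) and inequality (11) with $r_0=R\theta_i/\tau_i$ allow

$$J_i=\varepsilon\theta_i\tau_i/R,\qquad L_i=\varepsilon\tau_i^2/R^2.$$

Let $K_i$ be the least power of two that is at least $\sqrt{27}\,\tau_i$. Then $K_i^2\ge27\eta L_i$ and $2K_i\le21\tau_i$.

For $i\notin\mathcal D$, set $s_i=RV_i/(\varepsilon\theta_i)$. This gives

$$\frac{\eta V_i^2}{\varepsilon s_i}=\frac{c_is_i}{B}=\frac{RV_i\theta_i}{\varepsilon},$$

which equals $\pi_i$ on $\mathcal S$ and $2\pi_i$ on $\mathcal A$. By (2), the error is at most $0.51\varepsilon+2\varepsilon\Phi\le3\varepsilon$.

On $\mathcal A$ we have $c_i\le c_i\tau_i\le B\pi_i$. Hence the expected cost is at most $23B\Phi+2\Lambda\sum_{i\in\mathcal A}c_i$, and $\sum_{i\in\mathcal A}c_i\le B$.

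### D.2 Lower bound

Rescaling $x$ leaves the prices unchanged, so assume $R=1$. We have $\pi_i\le\pi_i'+\pi_i''$, where

$$\pi_i'=\min\{G_i,\theta_i\sigma_i\}/\varepsilon,\qquad\pi_i''=\min\{G_i/\varepsilon,\ \theta_iG_i/\varepsilon,\ \theta_i^2\tau_i\}.$$

Thus either $\sum_i\pi_i'>4$ or $\sum_i\pi_i''\ge96$.

**The case $\sum_i\pi_i'>4$.** On $[-1,1]$, consider the two instances $f_i(x)=\pm\beta_ix$, with a common sign and $\beta_i=\varepsilon\pi_i'/2$. The noise is $\mathcal N(0,\sigma_i^2)$. Components with $\sigma_i=0$ are identically zero.

Any other query to $i$ contributes $2\beta_i^2/\sigma_i^2\le c_i/(2B)$ to the Kullback–Leibler divergence between the two transcripts. By the chain rule, the total divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

With $\beta=\sum_i\beta_i$, the two errors are $\beta(1\pm\mathbb E_\pm\hat x)$. Their average is at least $\beta/2>\varepsilon$.

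**The case $\sum_i\pi_i''\ge96$.** We use noiseless oracles and proceed in four steps.

*Step 1: Allocate directions.* Put

$$\lambda=5\varepsilon,\qquad\vartheta_i=\min\{\theta_i/2,1\},\qquad t_i=\min\Big\{\frac{G_i}{\lambda\vartheta_i},\ \max\{1,\tau_i/6\}\Big\}.$$

Each component with $t_i\ge1$ forms its own group $Q$, of length $T_Q=\lfloor t_i\rfloor$.

Sort the other components by nonincreasing $\vartheta_i$. Cut this list into consecutive runs, closing a run as soon as its sum of $t_i$ reaches one. Each closed run is a group with $T_Q=1$. An unfinished last run is not used.

Set $\vartheta_Q=\min_{i\in Q}\vartheta_i$. Since $G_i\ge\lambda t_i\vartheta_i$, every group satisfies

$$\sum_{i\in Q}G_i\ge\lambda T_Q\vartheta_Q.\tag{12}$$

We claim that $W=\sum_QT_Q\vartheta_Q^2\ge1$. This is immediate if some component has $\theta_i\ge2$ and $t_i\ge1$. Otherwise, every component satisfies $t_i\vartheta_i^2\ge\pi_i''/24$:

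- If $\theta_i\ge2$, then $t_i\vartheta_i^2=G_i/(5\varepsilon)$.
- If $\theta_i<2$, then $t_i\vartheta_i^2\ge\min\{\theta_iG_i/(10\varepsilon),\ \theta_i^2\tau_i/24\}$.

Hence $\sum_it_i\vartheta_i^2\ge4$. A component with $t_i\ge1$ contributes at most $2T_Q\vartheta_Q^2$ to this sum. Every run has $\sum t_i<2$. So the first run contributes at most $2$, and each later run contributes at most $2\vartheta_Q^2$, where $Q$ is the preceding run. Thus $4\le2+2W$, which proves the claim.

*Step 2: Define the functions.* Give each group its own $T_Q$ coordinates, for $M$ coordinates in total. Put $w_Q=\vartheta_Q/\sqrt W$. Let $w\in\mathbb R^M$ equal $w_Q$ on the coordinates of $Q$, so that $\|w\|=1$.

For one group, write $T=T_Q$, $a=\lambda Tw_Q$ and $\delta=w_Q/(2T)$. On its coordinates define

$$\psi(z)=a\max_{1\le j\le T}\{z_j-(j-1)\delta\},\qquad\psi_Q(y)=\min_z\Big\{\psi(z)+\frac a\delta\|z-y\|^2\Big\}.$$

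The function $\psi_Q$ is a Moreau envelope of an $a$-Lipschitz convex function. It is therefore convex and smooth with constant $2a/\delta=20\varepsilon T^2$, and $\psi-a\delta/4\le\psi_Q\le\psi$. Its gradient $g$ at $y$ is a subgradient of $\psi$ at $z=y-\delta g/(2a)$. In particular, $g\ge0$ and $\sum_jg_j=a$.

For a group $\{i\}$, set $\phi_i=\psi_Q$. For a larger group, divide $\psi_Q$ among the members in proportion to $G_i$. Unused components have $\phi_i=0$. Assumption 1 follows from (12).

If $T=1$, then $\psi_Q$ is affine and Assumption 2 holds. If $T\ge2$, the group is some $\{i\}$ with $5T<\tau_i$. By (3), $\omega_i(\theta_i/(5T))>5\varepsilon\theta_iT$, so (11) gives

$$\omega_i(r)\ge\min\{5\varepsilon\theta_iT,\ 25\varepsilon T^2r\}.$$

Gradients of $\psi_Q$ at distance $r$ differ by at most $\min\{2a,\,20\varepsilon T^2r\}$, and $2a\le5\varepsilon\theta_iT$. So Assumption 2 holds in this case too.

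*Step 3: Verify the hiding condition.* Let $\mathcal E$ consist of the unions of one prefix from each group. Let $E^{+i}$ lengthen the prefix of the group of $i$ by one, if possible, and let $E^{+i}=E$ for unused $i$. Choose $\zeta\le\delta/4$ for every group.

Suppose $y\in O_E$ and a group has prefix length $k$. For $j>k+1$, the point $z$ above satisfies $z_j<\zeta$ and $z_{k+1}>-\zeta-\delta/2$. Thus $z_j-z_{k+1}<\delta$. The $j$th term of $\psi$ is therefore not maximal at $z$, so $g_j=0$. The segment from $y$ to $P_{E^{+i}}y$ lies in $O_E$, and (8) follows.

*Step 4: Bound the error.* Bounding each maximum below by the corresponding average gives

$$\psi_Q(y)\ge\frac aT\sum_jy_j-\frac{a\delta T}2=\lambda w_Q\sum_jy_j-\frac{\lambda Tw_Q^2}4.$$

Summing over groups, $F(x)\ge\lambda\langle w,U^\top x\rangle-\lambda/4$. Since $\psi_Q\le\psi$, we also have $F^*\le F(-Uw)\le-\lambda$.

A query to $i$ increases $\|P_Ew\|^2$ by at most $\vartheta_i^2\le c_i/(4B)$. Let $C$ be the total cost. On the event of Lemma 1,

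$$F(\hat x)-F^*\ge\lambda\Big(\frac34-\sqrt{\frac{C}{4B}}-\zeta\sqrt M\Big).$$

Off this event, the gap is nonnegative and the right side is at most $\lambda$. Jensen's inequality gives $\mathbb E\sqrt{C/(4B)}\le1/2$. The error averaged over $U$ is therefore at least $5\varepsilon(\frac14-\zeta\sqrt M-\rho)$, which exceeds $\varepsilon$ for small $\zeta$ and $\rho$. This proves (b).

### D.3 The bounds on the minimax cost

Dividing both $B$ and $\varepsilon$ by $100$ multiplies $\theta_i$ by $10$ and cannot decrease $\tau_i$. Hence

$$\Phi(B/100,\varepsilon/100)\ge100\,\Phi(B,\varepsilon).\tag{13}$$

If $B<B^\circ(100\varepsilon)$, then (13) gives $\Phi(B/100,\varepsilon)>100$. Part (b) now yields the lower bound in (5). Part (a), applied with accuracy $\varepsilon/3$, yields the upper bound. ∎

## Appendix E: Proofs of Corollaries 1 and 2

**Corollary 1.** Only the anchor prices are finite. By (3), $\tau_i=\max\{1,\lceil z_i\rceil\}$, where

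$$z_i=(H_iR^{1+\nu}\theta_i^{\nu-1}/\varepsilon)^{1/(1+\nu)}.$$

Thus $(1+z_i)/2\le\tau_i\le1+z_i$, and $\Phi$ is within a factor of two of $\sum_ic_i/B+(\mathcal H/B)^q$. Since $q\in[1/2,1]$, we get $B^\circ(\varepsilon)=\Theta(\sum_ic_i+\mathcal H)$.

The quantity $\mathcal H$ is proportional to $\varepsilon^{-2/(1+3\nu)}$, so constant factors in $\varepsilon$ change it only by constant factors. The claim follows from Theorem 3(a) and the lower bound in (5). ∎

**Corollary 2.** Put $\kappa=100(23+2\Lambda)$ and $B(c)=\max_{p\in\mathcal P}\langle c,p\rangle$. For each positive cost vector $c$, Theorem 3(b) gives $\Phi(B(c),\varepsilon)<100$. By (13) and Theorem 3(a), some configuration of Algorithm 1 has error at most $300\varepsilon$ and an expected count vector $k(c)$ with $\langle c,k(c)\rangle\le\kappa B(c)$. This vector does not depend on the instance.

Let $\mathcal K$ be the convex hull of the vectors $k(c)$, and suppose it misses $2\kappa\mathcal P$. Since $\mathcal P$ is downward closed, $\mathcal K+\mathbb R_+^n$ also misses $2\kappa\mathcal P$. Separation gives a nonzero $c\ge0$ such that $\langle c,k\rangle\ge2\kappa B(c)>0$ for all $k\in\mathcal K$.

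For small $\delta>0$, however, $c'=c+\delta\mathbf 1$ satisfies

$$\langle c,k(c')\rangle\le\langle c',k(c')\rangle\le\kappa B(c')<2\kappa B(c).$$

This is a contradiction. Hence some convex combination of the $k(c)$ lies in $2\kappa\mathcal P$, and its weights define the required random choice. ∎
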